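# Diameter of fibers and length of Gröbner reductions of Segre-Veronese configuration for group-wise selections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional tests for group-wise selections use a Markov basis in which two individuals pool their items, sort them and take them alternately. We determine how many such moves are needed to connect two tables. For $n$ individuals choosing $\tau$ of $d$ items, the largest diameter of a fiber of a Segre-Veronese configuration has order $n\min\{\tau,\log n,\log d\}$. No Markov basis of bounded degree improves this order. We also find the exact order under nested restrictions, where the number of moves per individual can fall as the sample grows. Finally, if the moves are used only as Gröbner reductions, the number needed to reach the normal form is bounded in terms of $n$ alone if and only if $n$ is a power of two.

## 1 Introduction

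Imagine that $n$ people each hold $\tau$ items from a list of $d$, subject to upper and lower quotas on certain intervals of the list. We wish to pass to another admissible allocation of the same stock. Only two people may trade at a time, and both must meet every quota after each trade. How many trades are needed?

The admissible choices form a Segre-Veronese configuration. Aoki et al. (2010) used these configurations to model subject choices in an entrance examination and genotypes at several loci. Extending Theorem 14.2 of Sturmfels (1995), they showed that sorting the items of two individuals gives a Gröbner basis. Hence the passage is always possible, and conditional tests can be run by the method of Diaconis and Sturmfels (1998). Our question asks for the diameter of the graph on which their chain walks.

All logarithms are to base two. Put

$$
L=\min\{\tau,\log n,\log d\},\qquad
L'=\min\Big\{L,\ \log\tau+\frac{\tau\log d}{\log n}\Big\}.
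$$

We prove that the largest diameter is $nL$ up to absolute constant factors. If the intervals are nested, as in the examination and genetic models, it is $nL'$. In particular $O(n\log n)$ moves always suffice, however many items and quotas there are.

Earlier diameter bounds concern a fixed configuration or a special basis. Stanley and Windisch (2018) give a bound linear in $n$, with a constant depending on the configuration and the basis. Takemura and Aoki (2005) study distance-reducing bases, for which the diameter is at most $n$. The spectral gap theorem of Fu et al. (2026) concerns binary matrices with fixed margins, without further quotas.

The closest results come from computer science. When all $n\tau$ items are distinct and there are no quotas, our problem is essentially that of permuting records in two-level storage. Its cost has order $n\min\{\tau,\log n\}$ (Floyd, 1972; Aggarwal and Vitter, 1988), but the algorithms used there do not respect quotas. We observe that a sorting move acts as a *balancer* in the sense of Aspnes et al. (1994). This lets us use the counting networks of Klugerman and Plaxton (1992). Such networks exist only when $n$ is a power of two (Aharonson and Attiya, 1995). We show that this obstruction affects Gröbner reduction but not the diameter. We know of no earlier use of counting networks for Markov bases.

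Section 2 gives two examples, and Section 3 translates moves into networks. Sections 4 and 5 determine the diameter for general and nested restrictions. Section 6 treats Gröbner reductions, and Section 7 contains some discussions.

## 2 Examples of distant tables

### 2.1 The case of a locus with two alleles

Let $d=2$ and $\tau=2^K$, so that an individual is described by its number of copies of the first allele. A sorting move replaces two such numbers by their average, rounded up and down. For $n=3$ and $\tau=8$, the normal form is reached by

$$
(8,0,0)\to(4,4,0)\to(4,2,2)\to(3,3,2).
$$

We shall see that $(2^K,0,0)$ needs at least $K$ sorting moves. Yet two unrestricted trades always suffice: give $\lfloor 2^K/3\rfloor$ copies to the third individual, and then average the first two.

### 2.2 The case of crossing restrictions

Fix $K\ge1$. List the items in consecutive groups $G_0,G_1,\dots,G_K$. The group $G_0$ consists of the binary words of length $K$, and $G_k$ of those of length $k$, each in lexicographic order. An individual chooses $u\in G_0$ and one $w_k\in G_k$ for every $k$. We require that $w_k$ and $u$ have the same first $k-1$ letters. Call this configuration $A_K$. It has $\tau=K+1$ and $d=3\cdot2^K-2$.

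These restrictions are quotas on intervals. Each group has quota exactly one. For a nonzero word $p$ of length $k-1$, take the interval that starts at the first word of $G_0$ with prefix $p$ and ends just before the first word of $G_k$ with prefix $p$. Give it quota exactly $k$. This says that the prefix of $u$ is at least $p$ if and only if that of $w_k$ is. Imposing it for all $p$ makes the two prefixes equal.

Consider two tables, each with one individual for every $u$:

$$
\mathbf x:\ w_k=u_1\cdots u_{k-1}u_k,\qquad
\mathbf y:\ w_k=u_1\cdots u_{k-1}(1-u_k).
\tag{1}
$$

They have the same item totals. In Section 4 we show that connecting them takes at least $K2^{K-1}$ trades.

## 3 Fibers and networks

### 3.1 General formulation

A configuration of *Segre-Veronese type* is the set $A$ of all $f\in\mathbb N^d$ such that

$$
f_1+\dots+f_d=\tau,\qquad c_i\le f_{s_i}+\dots+f_{r_i}\le b_i\quad(1\le i\le M),
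$$

with integer bounds. It is *nested* if any two of the intervals $[s_i,r_i]$ are disjoint or one contains the other. Elements of $A$ are *cells*. A *table* of size $n$ is a multiset of $n$ cells, called *individuals*. A *fiber* consists of all tables with a given sum.

A move of degree $q$ replaces $q$ individuals by $q$ others with the same sum. An *exchange* is a move of degree two. A *sorting move* lists the $2\tau$ items of two individuals in increasing order and deals them alternately. By Theorem 1 of Aoki et al. (2010), the nontrivial sorting moves form a reduced Gröbner basis. The normal form of a table is the *sorted table*, obtained by dealing all $n\tau$ items cyclically in increasing order.

The *fiber graph* joins two tables that differ by one sorting move, in either direction. Let $\Delta(n,d,\tau)$ be its largest diameter over all fibers of size $n$ and all configurations with at most $d$ items and at most $\tau$ choices. Define $\Delta^{\rm nest}(n,d,\tau)$ likewise for nested configurations.

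Two pairs with the same sum have the same sorted form, so an exchange is a path of length at most two. We may therefore count exchanges instead of edges.

We sometimes label the $n\tau$ chosen items $1,\dots,n\tau$ in increasing order and call them *tokens*. The quotas induce quotas on intervals of tokens. With the requirement that no token is chosen twice, they define another Segre-Veronese configuration. Its exchanges and sorting moves project to those of $A$.

### 3.2 Cumulative counts and gates

Following Lam and Postnikov (2007), represent a cell by its cumulative counts $z_v=f_1+\dots+f_v$. The cells are then the integer points of a polytope $P$ given by

$$
z_0=0,\qquad z_d=\tau,\qquad z_v\le z_{v'}+c_{vv'}
\tag{2}
$$

for certain pairs $(v,v')$ and integers $c_{vv'}$. Rounding of vectors is always coordinatewise.

A *gate* is a pair of maps $\phi,\psi:\mathbb Z^2\to\mathbb Z$ with $\phi(x,y)+\psi(x,y)=x+y$. Each map must be nondecreasing in both arguments, vanish at $(0,0)$, and commute with adding the same integer to both arguments. We use three kinds:

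- the *balancer* $\big(\lceil(x+y)/2\rceil,\ \lfloor(x+y)/2\rfloor\big)$;
- the *comparator* $\big(\max\{x,y\},\ \min\{x,y\}\big)$;
- the *weighted gate* $\big(\lfloor\lambda x+(1-\lambda)y\rfloor,\ \lceil(1-\lambda)x+\lambda y\rceil\big)$, where $0\le\lambda\le1$.

**Lemma 1.**

(a) *Applying a gate in every coordinate of two cells is an exchange. For the balancer it is the sorting move.*

(b) *If $k$ is a positive integer and $y\in kP$, then $\lfloor y\rfloor,\lceil y\rceil\in kP$.*

(c) *If $T\in kP$ is integral, then the vectors $s^i=\lceil(T-i+1)/k\rceil$, $1\le i\le k$, are cells with sum $T$. They form the sorted table.*

*Proof.* If $z_v\le z_{v'}+c$ and $z'_v\le z'_{v'}+c$, then $\phi(z_v,z'_v)\le\phi(z_{v'},z'_{v'})+c$. Also $\phi(c,c)=c$. Thus $\phi$ preserves (2), and so does $\psi$. Rounding is monotone and commutes with integer translations, which gives (b) and shows $s^i\in P$. Cyclic dealing gives the $i$th of $k$ individuals exactly $\lceil(T_v-i+1)/k\rceil$ of the first $T_v$ items. This proves the remaining assertions. Q.E.D.

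Place the individuals $z^1,\dots,z^n$ on $n$ *wires*. A *network* is a sequence of gates, each acting on two wires. Its *depth* is the least number of layers of disjoint gates into which it can be divided. A network acts on all *columns* $(z^1_v,\dots,z^n_v)$ simultaneously.

The *spread* of a column is its maximum minus its minimum. A *step sequence* is a nonincreasing integer sequence of spread at most one, and it is determined by its length and sum. A table is sorted exactly when, in some order of the wires, every column is a step sequence.

A *counting network* is a network of balancers whose output, read in a fixed order of the wires, is a step sequence for every input in $\mathbb N^n$. We use two known results.

**Proposition 1.**

(a) (Klugerman and Plaxton, 1992) *If $N$ is a power of two, there is a counting network on $N$ wires of depth $O(\log N)$.*

(b) (Ajtai et al., 1983) *For every $n$, there is a comparator network of depth $O(\log n)$ that puts every input in nonincreasing order.*

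## 4 Diameter of fibers for Segre-Veronese configuration

We prove one upper bound for each term in $L$.

**Proposition 2.** *Every table can be sorted by at most $n\tau$ sorting moves.*

*Proof.* Token $p$ should end with the individual $i\equiv p\pmod n$. Suppose that all earlier tokens are in place, but $p$ is held by $j\ne i$. Sort the tokens of $i$ and $j$, dealing first to the smaller index. The earlier tokens held by these two already alternate in this way, so they stay in place. The next one dealt is $p$, and it is the turn of $i$. Thus each token costs at most one move. Q.E.D.

The next result removes the restriction to powers of two. Unequal weights are known to do this for averaging real numbers (Takezawa et al., 2023), but here the output must be exact in integers. The folding step below is borrowed from the theory of counting networks.

**Proposition 3.** *For every $n\ge2$, there is a network of gates of depth $O(\log n)$ that turns every vector of $\mathbb N^n$ into a step sequence. Hence, for an absolute constant $C_1$, every table can be sorted by at most $C_1n\log n$ exchanges.*

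*Proof.* Write $n=N+r$, where $N$ is a power of two and $0\le r<N$. By Proposition 1 we may assume $r>0$. Let $\mu$ be the mean of the input.

Apply a counting network to the first $N$ wires and then to the last $N$. The first $r$ entries now lie in some $[a,a+1]$, and the last $N$ lie in some $[b,b+1]$. Hence $\mu\in[\bar\mu,\bar\mu+1]$, where $\bar\mu=(ra+Nb)/n$.

Apply the weighted gate with $\lambda=r/n$ to wires $i$ and $r+i$, for $1\le i\le r$. Each of the first $r$ entries then lies in $(\bar\mu-1,\bar\mu+1]$, so it differs from $\mu$ by less than $2$. The mean of the other $N$ entries differs from $\mu$ by less than $2r/N<2$. Apply a counting network to those wires again. Every entry now differs from $\mu$ by less than $3$, so the spread is at most $5$.

Next sort with comparators and *fold*, that is, balance wires $i$ and $n+1-i$ for all $i\le n/2$. This never increases the spread, and it decreases any spread of at least two. Indeed, suppose that the minimum occurs no more often than the maximum. Each minimal entry is then paired with a maximal one, so the minimum value disappears. The other case is symmetric.

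Four rounds of sorting and folding leave spread at most one. A final sorting gives a step sequence. The statement about tables follows from Lemma 1. Q.E.D.

Let $V\subset\{1,\dots,d\}$ contain $d$. Call a table *$V$-sorted* if, in some order of the wires, all columns indexed by $V$ are step sequences. The following proof uses a vertex of a linear program, in the manner of Beck and Fiala (1981).

**Proposition 4.** *If $|V|=m\ge2$, every table can be made $V$-sorted by at most $5C_1n\log m$ exchanges.*

*Proof.* For $n\le m$, use Proposition 3. Otherwise put $k=\lfloor n/2\rfloor$ and $T=\sum_i z^i$. We first divide the table into parts of sizes $k$ and $n-k$, so that the first part has total $\lfloor kT_v/n\rfloor$ for every $v\in V$.

The polytope

$$
\Big\{\lambda\in[0,1]^n:\ \sum_i\lambda_i z^i_v=kT_v/n\ \text{ for all }v\in V\Big\}
$$

contains the constant vector $k/n$. Take a vertex $\lambda$. The set $R=\{i:0<\lambda_i<1\}$ has at most $m$ elements. The equation for $v=d$ says $\sum_i\lambda_i=k$, so $k'=\sum_{i\in R}\lambda_i$ is an integer.

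If $R$ is empty, the required division is already present. Otherwise $0<k'<|R|$, and

$$
y=\sum_{i\in R}\lambda_i z^i\in k'P,\qquad
y'=\sum_{i\in R}(1-\lambda_i)z^i\in(|R|-k')P.
$$

Since $y+y'$ is integral, $\lfloor y\rfloor+\lceil y'\rceil=\sum_{i\in R}z^i$. By Lemma 1, $\lfloor y\rfloor$ is a sum of $k'$ cells and $\lceil y'\rceil$ is a sum of $|R|-k'$ cells.

Replace the individuals in $R$ by these cells. Passing through their common sorted table, this takes at most $2C_1m\log m$ exchanges. The first $k'$ new cells, together with the individuals having $\lambda_i=1$, form the required first part.

Now make both parts $V$-sorted recursively. To check the result, let $s^1,\dots,s^n$ be the sorted table with sum $T$, and put

$$
I=\{i:\lfloor ki/n\rfloor>\lfloor k(i-1)/n\rfloor\}.
$$

Then $|I\cap[1,\rho]|=\lfloor k\rho/n\rfloor$ for $0\le\rho\le n$. It follows that $|I|=k$ and $\sum_{i\in I}s^i=\lfloor kT/n\rfloor$. Subsequences of step sequences are step sequences. Therefore the two parts agree on $V$ with $(s^i)_{i\in I}$ and $(s^i)_{i\notin I}$, and their union is $V$-sorted.

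The final parts of the recursion have sizes between $m/2$ and $m$. There are thus fewer than $2n/m$ divisions, costing at most $4C_1n\log m$ in all. Sorting the final parts costs at most $C_1n\log m$. Q.E.D.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n,d,\tau\ge2$,*

$$
\frac{nL}{16}\le\Delta(n,d,\tau)\le CnL.
$$

*Moreover, some fiber with these parameters contains two tables that, for every $q\ge2$, cannot be joined by fewer than $nL/(8q\log q)$ moves of degree at most $q$.*

*Proof.* All tables in a fiber have the same sorted table. The upper bound follows from Propositions 2, 3 and 4, the last with $V=\{1,\dots,d\}$.

For the lower bound, suppose first that $d\ge4$. Use the configuration $A_K$ of Section 2.2 with

$$
K=\min\big\{\tau-1,\ \lfloor\log n\rfloor,\ \lfloor\log((d+2)/3)\rfloor\big\}\ge L/4.
$$

Let $\Phi$ count the pairs consisting of an individual and an index $k$ for which the last letter of $w_k$ differs from $u_k$. Take $\lfloor n/2^K\rfloor$ copies of each table in (1), and complete both to size $n$ with the same individuals. The resulting tables lie in one fiber, and their values of $\Phi$ differ by at least $Kn/2$.

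Consider a move of degree $q$. Let $N_p$ be the number of participating individuals whose word $u$ has prefix $p$. The move preserves every $N_p$. For $p$ of length $k-1$, it also preserves the number $o$ of participants with $w_k=p1$.

Suppose that $j$ of these $o$ participants have $u_k=0$. The participants with prefix $p$ then contribute $2j+N_{p1}-o$ to $\Phi$ at index $k$. Here

$$
\max\{0,o-N_{p1}\}\le j\le\min\{o,N_{p0}\}.
$$

So their contribution changes by at most

$$
2\min\{N_{p0},N_{p1}\}\le N_p\log N_p-N_{p0}\log N_{p0}-N_{p1}\log N_{p1},
$$

where the inequality is concavity of the binary entropy. Summed over all $p$ of length less than $K$, the right side telescopes to at most $q\log q$. Hence at least $Kn/(2q\log q)\ge nL/(8q\log q)$ moves are needed.

If $d\le3$, then $L<2$. Use two choices from two items. The tables $(11)^h(22)^h$ and $(12)^{2h}$, with $h=\lfloor n/2\rfloor$, differ in at least $n/2$ individuals. Add a common individual if $n$ is odd. At least $n/(2q)$ moves are needed, which is enough. Q.E.D.

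## 5 Diameter of fibers under nested restrictions

We begin with the complete independence model. A cell is a word of length $\tau$, and an exchange swaps some coordinates between two words. The proof uses random recombination, whose effect on large populations was studied by Rabani et al. (1998).

**Lemma 2.** *Let $n,d,\tau\ge2$, and suppose that each coordinate has at most $d$ possible symbols. Two tables of $n$ words with the same symbol counts in every coordinate are connected by*

$$
O\big(n\log\tau+n\tau\log d/\log n\big)
$$

*exchanges.*

*Proof.* If $\tau>n^{1/4}$, apply Proposition 3. Assume $\tau\le n^{1/4}$. Say that the tables *agree* on a block of coordinates if their joint counts on that block coincide.

We first recall the usual repair step for two-way tables. Suppose that the tables agree on disjoint blocks $B$ and $B'$, and that their joint counts on $B\cup B'$ are at $\ell^1$-distance $2e$. Choose a value $(\alpha,\beta)$ that is deficient in the first table. Some $(\alpha,\beta')$ and $(\alpha',\beta)$ are in surplus. Swapping the $B'$-parts of two such individuals reduces the distance by at least two. Thus at most $e\le n$ exchanges give agreement on $B\cup B'$, without changing other coordinates.

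Let $a$ be the largest power of two with $d^a\le n^{1/4}$, or $a=1$ if there is none. In either case $a>\log n/(8\log d)$. Starting from single coordinates, merge the blocks in pairs, stage by stage. Stop when there is one block or the largest block has size $a$. There are at most $\lceil\log\tau\rceil$ stages. We show that agreement on all blocks can be maintained at a cost of $4n$ per stage.

Order the individuals of one table uniformly at random and pair consecutive ones. In each pair, swap the $B'$-parts for all blocks $B\cup B'$ being formed. This is one exchange per pair.

Let $N$ be the new count of a value $(\alpha,\beta)$ on $B\cup B'$, and let $n_\alpha,n_\beta$ be its marginal counts. Two given individuals are paired with probability $1/(n-1)$ for even $n$ and $1/n$ for odd $n$. Hence $|\mathbb EN-n_\alpha n_\beta/n|\le2$. A transposition in the random order changes $N$ by at most four. Revealing the order one individual at a time therefore gives a martingale with increments at most four, and $\operatorname{Var}N\le16n$. Consequently

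$$
\mathbb E\,|N-n_\alpha n_\beta/n|\le6\sqrt n.
$$

There are at most $\tau/2$ new blocks, each with at most $n^{1/4}$ values. So some pairing has total deviation at most $3\tau n^{3/4}\le3n$. Choose such a pairing in each table. The numbers $n_\alpha n_\beta/n$ are the same for both tables, so at most $3n$ repair steps give agreement on all new blocks. Together with the pairings, the stage costs at most $4n$.

At most $\lceil\tau/a\rceil$ blocks remain. Merge them one at a time by repair steps. This costs at most $n\tau/a\le8n\tau\log d/\log n$. Q.E.D.

The entropy and counting arguments in the next proof are adapted from Floyd (1972) and Aggarwal and Vitter (1988).

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $n,d,\tau\ge2$,*

$$
c\,nL'\le\Delta^{\rm nest}(n,d,\tau)\le C\,nL'.
$$

*Proof.* *Upper bound.* By Theorem 1, it suffices to prove the bound of Lemma 2 for every nested configuration. We may assume $\tau\le n^{1/6}$, since otherwise $\log n<6\log\tau$. We may also assume that all quota bounds lie in $\{0,\dots,\tau\}$.

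Pass to tokens, and divide them into $\tau$ consecutive *rows* of length $n$. Consider a quota $[c,b]$ on a nonempty interval $J$ contained in one row. Since the fiber is nonempty, $nc\le|J|\le nb$. If $|J|<n$, then $c=0$ and $b\ge1$. If $|J|=n$, then $c\le1\le b$. In both cases, every selection of one token per row meets this quota.

Every other nonempty interval contains both $kn$ and $kn+1$ for some $1\le k<\tau$. For fixed $k$, these intervals form a chain, because the restrictions are nested. In this chain, keep the largest interval with each given upper bound and the smallest with each given lower bound. The quotas kept imply the others. At most $2(\tau^2-1)$ intervals are kept in all.

Write the kept intervals as $(v',v]$. List the residues modulo $n$ of their endpoints, together with zero, as

$$
0=\rho_0<\rho_1<\dots<\rho_{g-1}<\rho_g:=n.
$$

Then $g\le4\tau^2$. Put

$$
V=\{kn+\rho_j:\ 0\le k<\tau,\ 1\le j\le g\}.
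$$

Since $|V|\le4\tau^3$, Proposition 4 makes any two tables of the fiber $V$-sorted in $O(n\log\tau)$ exchanges.

In a $V$-sorted table, the individuals fall into $g$ classes. Class $j$ has $n_j=\rho_j-\rho_{j-1}$ members, and each of them holds one token from every window

$$
(kn+\rho_{j-1},\ kn+\rho_j],\qquad 0\le k<\tau.
$$

*Every* selection of one token from each of these windows is admissible. Indeed, it has one token per row, and it has the same counts in the kept intervals as any member of the class. Thus the $j$th classes of the two tables lie in one fiber of a complete independence model, with at most $d$ symbols per coordinate.

Apply Lemma 2 to the classes with $n_j\ge\sqrt n$. Their total cost is $O(n\log\tau+n\tau\log d/\log n)$. By Proposition 2, the other classes cost at most $2\tau g\sqrt n\le8n$. This proves the upper bound.

*Lower bound.* Put

$$
m=\min\{n,d,\tau\},\qquad X=\min\{L,\ \tau\log d/\log n\}.
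$$

Then $L'\le\log m+X$.

First let each individual make $m$ unrestricted choices from $m$ items. Give the cell $f$ the Shannon entropy $H(f/m)$. If two cells have average $\bar f$, their entropies sum to a number between $2H(\bar f/m)-2$ and $2H(\bar f/m)$. So an exchange changes the total entropy by at most two.

The $m$ individuals that each use a single item, one for each item, have the same totals as $m$ individuals that each use all items. Take $\lfloor n/m\rfloor$ copies of these two tables and complete them identically. Their distance is at least $\frac14n\log m$. This suffices when $X\le12\log m$.

Now suppose $X>12\log m$, and put $\mu=\min\{n,d\}$. Since $\log\mu\ge X$, we have $\mu>2^{12}$ and $m=\tau<\mu^{1/12}$. Take the complete independence model with $\tau$ groups of $h=\lfloor\mu/\tau\rfloor$ items. Then $h\le n$ and $h/4\ge\mu^{1/2}$.

There are $h^{\tau n}$ ordered lists of $n$ cells, and at most $4^{\tau n}$ vectors of totals. Some fiber therefore has at least $\mu^{\tau n/2}/n!$ tables. At most $n^22^\tau$ tables lie within one exchange of a given table. The diameter $\delta$ of this fiber thus satisfies

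$$
\delta\,(\tau+2\log n)\ge\tfrac12n\tau\log\mu-n\log n.
$$

Since $X=\log\mu\cdot\min\{1,\tau/\log n\}$, we obtain $\delta\ge n(X/6-1/2)\ge nX/12$. Q.E.D.

## 6 Length of Gröbner reductions

A Gröbner reduction may sort a pair but may never reverse this operation. For each table, take the least number of reductions that bring it to normal form. Let $R(n,\tau)$ be the maximum of this number over tables of size $n$ and Segre-Veronese configurations with at most $\tau$ choices. Put $R(n)=\sup_\tau R(n,\tau)$.

The divisibility argument in (c) below is the obstruction of Aharonson and Attiya (1995) in the present setting.

**Theorem 3.** *Let $n,\tau\ge2$.*

(a) *$R(n)$ equals the least number of balancers in a counting network on $n$ wires, and is infinite if there is no such network.*

(b) *If $n$ is a power of two, then $R(n)=\Theta(n\log n)$.*

(c) *Otherwise $\lfloor\log\tau\rfloor\le R(n,\tau)\le C_n\log\tau$, where $C_n$ depends only on $n$.*

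*Proof.* (a) By Lemma 1, a counting network sorts every table using at most one reduction per balancer.

Conversely, suppose that no counting network has at most $\ell$ balancers. There are finitely many networks of at most $\ell$ balancers with a specified output order. Each fails on some input. List these inputs as $\xi^1,\dots,\xi^G\in\mathbb N^n$, and let $m\ge2$ bound their entries.

Take $G$ groups of two items, with exactly $m$ choices from each group. Let individual $i$ choose the first item of group $g$ exactly $\xi^g_i$ times. Column $2g-1$ of this table is $\xi^g$ plus the constant $(g-1)m$. A reduction of length at most $\ell$ to normal form would be a network that succeeds on every $\xi^g$ with one output order. This is impossible, so $R(n)>\ell$.

(b) The upper bound follows from (a) and Proposition 1. Every fiber of size $n$ has diameter at most $2R(n)$, so Theorem 1 gives the lower bound.

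(c) Put $K=\lfloor\log\tau\rfloor$. Take two items and a table whose first column is $(2^K,0,\dots,0)$. After fewer than $K$ balancers, all entries are even. If they formed a step sequence, they would all be equal, and $n$ would divide $2^K$. This proves the lower bound.

For the upper bound we use a standard energy argument. A *sweep* balances every pair of wires $i<j$ once, in a fixed order, giving the ceiling to $i$. Consider a column $x$ with mean $\bar x$, spread $\delta$ and energy $E=\sum_i(x_i-\bar x)^2\le n\delta^2$. No balancer increases $\delta$ or $E$.

Let $\eta$ be the largest difference between two entries entering a balancer during a sweep. The wires that initially hold the maximum and minimum meet, each after at most $n-2$ other gates. Hence $\delta\le2n\eta$. If $\delta>2n$, then $\eta\ge2$, and the sweep lowers $E$ by at least

$$
(\eta^2-1)/2\ge\eta^2/4\ge E/(16n^3).
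$$

Initially $E\le n\tau^2$. After $O_n(\log\tau)$ sweeps, every column therefore has spread at most $2n$.

There are at most $(4n+1)^n$ columns with this spread and a given sum. A balancer on $i<j$ that changes a column strictly decreases $\sum_i(x_i+i/n)^2$, so no column can recur. After a further number of sweeps depending only on $n$, no balancer changes any column. Then $0\le x_i-x_j\le1$ for all $i<j$, and the table is sorted. Q.E.D.

## 7 Some discussions

Theorems 1 and 2 separate nested from crossing restrictions. Take $\tau=\log d$. In both classes, the worst number of moves per individual grows like $\log n$ until $n=d$. With crossing restrictions it then stays of order $\tau$. With nested restrictions it has order $\log\tau+\tau^2/\log n$, and so falls to order $\log\tau$ in large samples.

In algebraic terms, every binomial of degree $n$ in the toric ideal is a signed sum of $O(nL)$ monomial multiples of Gröbner basis elements. Theorem 3 shows that ordinary division cannot in general find such a short expression. Already for $n=3$ and $d=2$, the shortest reduction can be arbitrarily long, although the diameter stays bounded.

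The constants inherited from Proposition 1 are large. Using the bitonic networks of Aspnes et al. (1994) instead gives an explicit construction with an extra logarithmic factor. Half the diameter is a lower bound for the worst-case mixing time of any chain that applies one basis move per step. Our results give no upper bound on mixing. They also leave open how the best constant $C_n$ in Theorem 3 depends on the arithmetic of $n$.
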